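# Safe and Complete Diagnosis from Normal Observations for Almost All Large-Alphabet Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stern and Juba showed that observations of a healthy system support a safe but partial diagnosis. They asked how many observations and probes a complete multiple-fault diagnosis requires. We answer this for almost all discrete systems over a large alphabet, under two conditions on the topology.

Consider a known acyclic topology whose components are unknown tables, each with $k$ inputs over $q$ symbols. Assume that two components share at most one wire, and that no component lies behind a bottleneck of at most $k$ wires other than its own inputs. Let $q$ be large relative to the topology; polynomial size suffices for trees and systolic arrays of bounded fan-in. For uniformly random tables and inputs, we prove that with probability at least $1-1/q$, a sample of $O(k^2N\log q)$ normal observations determines all $N$ table entries, up to renaming the symbols on unobserved wires. No internal probes are needed. Every model that fits the sample then has exactly the true diagnoses, for every observation and any number of faults.

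For one output, the bound is optimal up to a factor $O(k^2\log q)$. The bottleneck condition is necessary even with full probing. The results concern sample size, not running time.

## 1 Introduction

Model-based diagnosis (MBD) explains a failure by reasoning about how each component ought to behave [1; 2]. That knowledge is often missing, while records of normal operation are plentiful. Stern and Juba [3] proposed to learn from such records under a strict requirement of *safety*: whatever is reported as faulty must really be faulty.

Their method remembers how each observed subsystem responded to each of its inputs. It cannot distinguish the components inside an unprobed subsystem, and it is silent on inputs it has not seen. A subsystem with $r$ uniformly distributed inputs over $q$ symbols therefore needs on the order of $q^r$ observations. In the worst case, no safe method avoids this cost (Section 2).

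We show that both limitations disappear for typical systems over a large alphabet. We consider acyclic topologies with $n$ wires and a common fan-in $k\ge2$ that are *linear* and *irreducible* (Definition 3). We require $q\ge n^{\gamma k\rho}$. Here $\gamma$ is an absolute constant, and $\rho\le n$ is a density parameter that equals 1 for trees and systolic arrays.

**The first contribution** is a stability theorem (Theorem 1). All but a $q^{-2}$ fraction of the models on such a topology are *regular*. If two regular models give different outputs on a fraction $d$ of the inputs, then after renaming hidden symbols they differ in at most a fraction $9(k+1)d$ of their table entries. The factor does not depend on the size or depth of the system.

**The second contribution** is a sample bound for safe and complete diagnosis (Theorem 2). Let $N$ be the number of table entries, which is $q^k$ times the number of components. For uniformly random tables and inputs, $50k^2N\ln q$ normal observations rule out every wrong model with probability at least $1-1/q$. This includes irregular models and models that err on a single input.

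**The third contribution** is a pair of converses. With one output, $N/2$ observations do not suffice (Proposition 4). Without irreducibility, no number of observations suffices, even if every wire is probed (Proposition 2).

## 2 Background: Models, Diagnoses and Safety

A *topology* is a directed acyclic graph whose $n$ nodes are called *wires*. Its sources are the *system inputs*. Its other nodes are *components*, each identified with the wire it drives. Every component $v$ has a set $\mathrm{pa}(v)$ of exactly $k\ge2$ parents. We write $\bar v=\mathrm{pa}(v)\cup\{v\}$ and $\mathrm{pa}(K)=\bigcup_{v\in K}\mathrm{pa}(v)$.

A set $O$ of components is *observed*. The others are *hidden*, and every hidden component has a child. Thus $O$ may consist only of the components with no children. We fix a topological order in which the system inputs come first.

Each wire carries a symbol from $[q]=\{1,\dots,q\}$. A *model* $f$ assigns to each component a table $f_v:[q]^{\mathrm{pa}(v)}\to[q]$. A position in a table is a *cell*, and $N$ is the total number of cells.

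For an input vector $x$, let $Y_u(x)$ be the value of wire $u$ under $f$, and let $Y_S$ be the tuple of values on a set $S$. Then $C_v=Y_{\mathrm{pa}(v)}$ is the cell of $v$ that $x$ uses, and $F=Y_O$ is the output. For a second model $g$, the corresponding objects are $Z_u$, $D_v$ and $G$. The uniform measure on input vectors is $\mu$. Expectations and $L^2$ norms of functions of $x$ refer to $\mu$.

An *observation* is a pair $(x,o)$ of input and output vectors. It is *normal* if $o=F(x)$.

**Definition 1 (Diagnosis and Conflict).** *A set $\omega$ of components is a diagnosis of $(x,o)$ under $f$ if some assignment to all wires extends $(x,o)$ and obeys the table of every component outside $\omega$. A set of components is a conflict if its complement is not a diagnosis.*

**Definition 2 (Relabeling).** *A relabeling $\pi$ consists of a permutation $\pi_u$ of $[q]$ for each hidden component $u$, and the identity on all other wires. It maps $f$ to the model with $(\pi f)_v(\pi a)=\pi_v(f_v(a))$. Models related in this way are equivalent.*

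**Proposition 1.** *Equivalent models have the same outputs, diagnoses and conflicts.*

*Proof.* Applying $\pi$ to an assignment preserves its visible part. The assignment obeys $f_v$ exactly when its image obeys $(\pi f)_v$. □

The *safe diagnoser* receives the topology and a list of normal observations. It declares a set to be a diagnosis, or a conflict, only if this holds under every model that fits the list. It is never wrong, whatever the true model is. We call it *complete* on the list if it classifies every set for every observation. By Proposition 1, it is complete whenever all fitting models are equivalent.

**Example.** Take a tree with $r$ system inputs, only its root observed, and all tables constantly 1. For each $x^*$, some other model outputs 2 at $x^*$ and 1 elsewhere. Unless $x^*$ is in the list, no conflict can safely be reported for $(x^*,2)$. This familiar obstacle to reliable learning [4] forces on the order of $q^r$ uniform observations. The bound stated in Theorem 2 of [3] is logarithmic in $q^r$, but its supporting lemma controls only individually frequent inputs, and so does not cover this case.

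## 3 Topologies that Allow Learning

A *cut* for a set $S$ of wires is a set of wires meeting every path from a system input to $S$, endpoints included. The *rank* $\mathrm{rk}(S)$ is the least size of a cut. By Menger's theorem, it is also the largest number of vertex-disjoint such paths.

**Definition 3 (Linear and Irreducible).** *A topology is linear if $|\bar v\cap\bar w|\le1$ for all distinct components $v,w$. It is irreducible if, for each component $v$, every cut for $\{v\}$ of size at most $k$ contains $v$ or equals $\mathrm{pa}(v)$.*

When $k=2$, an irreducible topology is linear exactly when no two components have the same parents.

**Proposition 2 (Irreducibility is necessary).** *If the topology is not irreducible and the tables are uniformly random, then with probability at least $1-q!/q^q$ some cell is used by no input vector. In that case the safe diagnoser is never complete under full probing.*

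*Proof.* Let $X$ be an offending cut for $v$. Then $C_v=\Phi(Y_X)$, where $\Phi$ evaluates the tables between $X$ and $v$, treating the wires of $X$ as free variables. Let $u$ be the last parent of $v$ outside $X$. It is a component, and the other coordinates of $\Phi$ do not depend on $f_u$.

If every cell of $v$ is used, then $\Phi$ is a bijection. Fixing its other coordinates then leaves $q$ arguments, on which $f_u$ must produce $q$ distinct symbols. This has probability at most $q!/q^q$.

Normal observations do not constrain an unused cell. For a fully probed observation that presents this cell to $v$, its entry decides whether $\{v\}$ is a conflict. □

From now on the topology is linear and irreducible. A set of wires is *small* if it is a singleton or a subset of some $\mathrm{pa}(v)$.

**Lemma 1 (Ranks).**

1. *Every small set $S$ has rank $|S|$.*
2. *If $v\ne w$, then $\mathrm{rk}(\mathrm{pa}(v)\cup\mathrm{pa}(w))\ge k+1$. If $u\notin\mathrm{pa}(v)$ is a system input, then $\mathrm{rk}(\mathrm{pa}(v)\cup\{u\})=k+1$.*
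3. *If the last wire $z$ of a small set $S$ is a component, then $\mathrm{rk}(\mathrm{pa}(z)\cup(S\setminus z))\ge|S|+1$.*
4. *If $t\in\mathrm{pa}(u)$, then $\mathrm{rk}\{t,u\}=2$.*

*Proof.* Removing $v$ from a cut for $\mathrm{pa}(v)$ leaves a cut for $\{v\}$. So the only cut for $\mathrm{pa}(v)$ of size at most $k$ is $\mathrm{pa}(v)$ itself. This gives parts 1 and 2, and part 3 for singletons.

For $S\subseteq\mathrm{pa}(v)$, take a minimum cut $X$ for $\mathrm{pa}(z)\cup(S\setminus z)$. Its wires precede $z$. Hence $X\cup(\mathrm{pa}(v)\setminus S)$ is a cut for $\mathrm{pa}(v)$ that omits $z$, and its size exceeds $k$. This proves part 3.

For part 4, the only one-wire cut for $\{u\}$ is $\{u\}$, which is not a cut for $\{t\}$. □

**Definition 4 (Density).** *The density $\rho$ is the least real number $\rho\ge1$ such that every nonempty set $K$ of components satisfies*
$$\mathrm{rk}(\mathrm{pa}(K))\ge k+(|K|-1)/\rho .$$

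Lemma 1 gives $\rho\le n$.

**Example.** Trees are linear and irreducible, with $\rho=1$. The same holds for every linear topology in which each component reads a system input that no other component reads. One instance is a two-dimensional systolic array whose components read such an input, their left neighbor and their upper neighbor. A single observed corner is allowed.

**Standing assumption.** We assume $q\ge n^{\gamma k\rho}$ for a sufficiently large absolute constant $\gamma$. The proofs use $n$ only as an upper bound on the number of wires. By increasing $\gamma$, we may therefore assume that $n$ exceeds any given absolute constant. Put
$$\ell=\lceil(2k+5)\log_2q\rceil,\qquad L=2n\ell,\qquad\lambda=q^{-1/7}.$$
With $y=q^{1/(k\rho)}\ge n^\gamma$ we have $L=O(n^4\log y)$. Hence, for large $\gamma$,
$$q\ge L^{1000k\rho}.\tag{1}$$
The numerical comparisons below follow from (1), from $k<n\le L$, and from $n$ being large.

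## 4 Regular Models

We need three notions, each relative to a model $f$.

- **Visibility.** Force wire $w$ to each of the $q$ symbols in turn. Let $V_w$ be the set of $x$ for which no output vector results from more than $L$ of these symbols. This set does not depend on $f_w$.
- **Prediction.** A *partial model* $T$ assigns symbols to $|T|$ cells. It *resolves* $x$ if evaluating the system on $x$ with $T$ uses only assigned cells, and $T(x)$ is then the output. It *predicts* a cell $c$ of $v$ if it resolves some $x\in V_v$ with $C_v(x)=c$, and $T(x)=F(x)$ for at least a fraction $Lq^{-1/10}$ of all such $x$.
- **Load.** Given another model $g$, let $E_w=\{C_w\ne D_w\}$. A cell $c$ of $w$ is *loaded* if $\mu(E_w\cap\{C_w=c\})>n^{-7}q^{-k}$.

**Definition 5 (Regular Model).** *A model $f$ is regular if it has the following properties.*

- **(R1)** For all $S$ and $a$, $\mu(Y_S=a)\le(L/q)^{\mathrm{rk}(S)}$.
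- **(R2)** $\mu(\bigcap_wV_w)\ge1-q^{-2k}$.
- **(R3)** Write any table as $f_w(s,a)$, where $s$ is the value of any one parent. Distinct rows $f_w(s,\cdot)$ agree in at most a third of their positions. No symbol occurs more than $L$ times in a line $f_w(\cdot,a)$.
- **(R4)** For every small $S$ and every $a$, $|q^{|S|}\mu(Y_S=a)-1|\le\lambda$.
- **(R5)** Let each of $A,B$ be a singleton or a parent set. Put $\bar A=A$ for a singleton and $\bar A=\bar v$ for $A=\mathrm{pa}(v)$, and likewise for $B$. Suppose $\bar A\cap\bar B$ is $\{t\}$ or is empty. Let $\mathbb E_t$ denote conditioning on $Y_t$, or plain expectation in the empty case. Then all real functions $\phi$ of $Y_A$ and $\psi$ of $Y_B$ satisfy
$$|\mathbb E[(\phi-\mathbb E_t\phi)\psi]|\le\lambda\|\phi\|\|\psi\|.$$
- **(R6)** If $T$ predicts $u\ge q^{k-1/20}$ cells of one component, then $|T|>2u/3$.
- **(R7)** Let $g$ differ from $f$ in $j\ge1$ cells, put $b=j/q^k$, and suppose $\mu(E_w)\le2b$. Then the set of $x\in E_w\cap V_w$ such that $F(x)=G(x)$ and $C_w(x)$ is not loaded has measure at most $n^{-5}b$.

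All seven properties are invariant under relabeling. In the rest of this section, $f$ is uniformly random.

### 4.1 Collisions

**Lemma 2.** *Properties (R1)–(R3) hold with probability at least $1-2q^{-3}$.*

*Proof.* For (R1), it suffices to treat a set $S$ consisting of the endpoints of $r$ disjoint paths from system inputs. Fix $a$, and let $a_P$ be its value at the end of path $P$. Draw independent uniform inputs $x^1,\dots,x^\ell$. Say that run $i$ *merges* on $P$ at the first wire $u$ of $P$ where
$$Y_u(x^i)\in\{a_P,Y_u(x^1),\dots,Y_u(x^{i-1})\}.$$
If all runs have $Y_S=a$, then each run merges on each path. There are at most $n^{r\ell}$ choices of merging wires. Fix one.

Reveal the values wire by wire, and on each wire in order of $i$. Suppose run $i$ has not merged on $P$ before $u$. Then either $u$ is a system input, or run $i$ uses a cell of $u$ that no earlier run used. So $Y_u(x^i)$ is uniform given the past, and the run merges there with probability at most $\ell/q$. Since the paths are disjoint,
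$$\mathbb E_f[\mu(Y_S=a)^\ell]\le(n\ell/q)^{r\ell}.$$
By Markov's inequality, (R1) fails at $(S,a)$ with probability at most $2^{-r\ell}$. The total is at most $\sum_{r\ge1}(nq2^{-\ell})^r\le2q^{-2k-3}$.

For (R2), fix $x$, $w$ and a path from $w$ to an observed wire. Repeat the argument with $\ell$ runs that force $w$ to independent uniform symbols. A given final symbol results from more than $L$ forced values with probability at most $2^{-\ell}$. The expected measure of the complement of $\bigcap V_w$ is thus at most $nq2^{-\ell}\le q^{-2k-3}$. So (R2) fails with probability at most $q^{-3}$.

For (R3), a given pair of rows fails with probability at most $(2q^{-1/3})^{q^{k-1}}$. A given symbol and line fail with probability at most $1/L!$. A union bound completes the proof. □

### 4.2 Mixing

We use the matrix Bernstein inequality [5, Theorem 1.6]. Let $X_i$ be independent, centered $d_1\times d_2$ random matrices with operator norms at most $R$. Suppose $\|\sum\mathbb EX_iX_i^{\mathsf T}\|$ and $\|\sum\mathbb EX_i^{\mathsf T}X_i\|$ are at most $\sigma^2$. Then
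$$\Pr\Big[\Big\|\sum X_i\Big\|\ge\theta\Big]\le(d_1+d_2)\exp\Big(-\frac{\theta^2/2}{\sigma^2+R\theta/3}\Big).$$

**Lemma 3.** *The probability that (R1) holds but (R4) or (R5) fails is at most $q^{-3}$.*

*Proof.* We apply the inequality at most $q^3$ times, always with $\theta=q^{-1/3}$, $d_i\le q^k$ and $R,\sigma^2\le8L^{2k+1}/q$. Each application fails with probability at most $2q^k\exp(-q^{1/4})$.

For small sets $A,B$, define the matrix
$$M_{A,B}(a,b)=q^{(|A|+|B|)/2}\,\mu(Y_A=a,\ Y_B=b).$$
Let $J_{A,B}$ be the same matrix for independent uniform wires. It is a tensor product with one factor $J_z$ of norm 1 for each wire $z$. This factor is the identity if $z\in A\cap B$, and a constant unit vector otherwise.

*Removing the last wire.* Suppose the last wire $z$ of $A\cup B$ is a component, and $\mathrm{pa}(z)$ equals neither $A$ nor $B$. Put $A'=A\setminus z$ and $B'=B\setminus z$. Lemma 1 gives
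$$\mathrm{rk}(\mathrm{pa}(z)\cup A')\ge|A|+1,\qquad\mathrm{rk}(\mathrm{pa}(z)\cup B')\ge|B|+1.$$
Indeed, use part 3 if the set contains $z$, and parts 1 and 2 otherwise.

Condition on the tables before $z$, assuming that (R1) holds for the wires before $z$. Write $\mu(a',b',c)$ for the joint law of $(Y_{A'},Y_{B'},C_z)$, and similarly for its marginals. Then
$$M_{A,B}=\sum_cK_c\otimes U_{f_z(c)},\qquad K_c(a',b')=q^{(|A|+|B|)/2}\mu(a',b',c).$$
Here $U_s$ is $e_s$, $e_s^{\mathsf T}$ or $e_se_s^{\mathsf T}$, according as $z$ lies in $A$ only, in $B$ only, or in both. The summands are independent, and the sum has mean $M_{A',B'}\otimes J_z$.

The product of the largest row sum and the largest column sum of $K_c$ gives $\|K_c\|^2\le L^{2k+2}/q^2$. For uniform $s$ we have $\mathbb EU_sU_s^{\mathsf T}=q^{|A'|-|A|}I$. Bounding $\|\sum_c K_cK_c^{\mathsf T}\|$ by its largest row sum, the first variance is at most
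$$q^{|A'|+|B|}\max_{a'}\mu(a')\max_{b',c}\mu(b',c)\le L^{2k+1}/q.$$
The second variance is symmetric. So, except with the stated probability,
$$\|M_{A,B}-M_{A',B'}\otimes J_z\|\le q^{-1/3}.\tag{2}$$

Once only system inputs remain, $M=J$. Thus, if no $z\in A\cup B$ has $\mathrm{pa}(z)\in\{A,B\}$, iteration gives $\|M_{A,B}-J_{A,B}\|\le2kq^{-1/3}$. Taking $A=B=S$ proves (R4).

Property (R5) is trivial if $A$ or $B$ is $\{t\}$. The estimate just proved covers the case $\bar A\cap\bar B=A\cap B$. Up to symmetry, one case remains.

*One component feeds the other.* Let $A=\mathrm{pa}(v)$ and $t=v\in B=\mathrm{pa}(w)$, so that $A\cap B=\emptyset$. We compare with the law in which $Y_v=f_v(Y_A)$ and all other wires are independent and uniform.

Remove the wires of $B$ after $v$ by (2), and let $B'$ consist of those before $v$. Then
$$M_{A,B'\cup\{v\}}(a,(b',s))=\sqrt q\,\mathbf 1[f_v(a)=s]\,M_{A,B'}(a,b').$$
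The comparison matrix satisfies the same formula with $J_{A,B'}$. Let $r_a$ be row $a$ of $M_{A,B'}-J_{A,B'}$, which does not depend on $f_v$. The difference between the two matrices is block diagonal, with squared norm
$$\max_s\Big\|\sum_aq\,\mathbf 1[f_v(a)=s]\,r_a^{\mathsf T}r_a\Big\|.$$
For each $s$, the mean of this sum has norm at most $4k^2q^{-2/3}$. Lemma 1 gives $\mathrm{rk}(A\cup B')\ge|B'|+2$, so (R1) gives $q\|r_a\|^2\le4L^{2k+1}/q$. This bounds each summand. It also bounds the variance, because the mean has norm below 1. Bernstein's inequality now bounds the displayed maximum by $2q^{-1/3}$.

*Conclusion.* In both cases, $M_{A,B}$ is within $3q^{-1/6}$ of the matrix of a law in which the wires of $B\setminus t$ are uniform and independent of $Y_A$. Let $\psi_0$ be the uniform average of $\psi$ over these wires. Under that law, $\psi-\psi_0$ is orthogonal to every function of $Y_A$. Using (R4) to compare norms,
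$$|\mathbb E[\phi(\psi-\psi_0)]|\le6q^{-1/6}\|\phi\|\|\psi\|.$$
Replace $\phi$ by $\phi-\mathbb E_t\phi$. This function has no larger norm and is orthogonal to $\psi_0$, so (R5) follows. □

### 4.3 Unpredictability

**Lemma 4.** *Properties (R6) and (R7) hold with probability at least $1-q^{-3}$.*

*Proof.* For (R6), fix $v$ and $T$, and condition on all tables except $f_v$. For each resolved $x\in V_v$, at most $L$ values of $f_v(C_v(x))$ give $F(x)=T(x)$. So for each cell, at most $q^{1/10}$ entries would make it predicted. The probability of at least $u$ predicted cells is at most
$$\binom{q^k}{u}q^{-0.9u}\le q^{-0.8u}.$$
With $r=2u/3$, the number of partial models having at most $r$ cells is at most $(eNq/r)^r\le q^{0.74u}$. Sum over $v$ and $u\ge q^{k-1/20}$.

For (R7), fix $w$, a set of $j$ cells, and a symbol for each of them. Let $g$ be $f$ with these cells overwritten. Condition on all tables except $f_w$. This determines $C_w,D_w,E_w,V_w$ and the loaded cells. Assume $\mu(E_w)\le2b$, and let $W$ be the measure that (R7) bounds.

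Put each cell of $w$ into a set $U$ independently with probability $1/2$. Let $W_U$ be the contribution to $W$ from inputs with $C_w\in U$ and $D_w\notin U$. Since $C_w\ne D_w$ on $E_w$, we have $\mathbb E_UW_U=W/4$.

Condition also on $U$ and on the entries of $f_w$ outside $U$. Then $G(x)$ is determined whenever $D_w(x)\notin U$. Hence $W_U$ is a sum of independent terms $W_c$, one for each unloaded $c\in U$. Each lies between 0 and $w^*=n^{-7}q^{-k}$. By the definition of $V_w$, their means sum to at most $2bL/q$.

Set $\xi=\ln q/(2w^*)$. Convexity gives $e^{\xi W_c}\le1+\sqrt q\,W_c/w^*$. With Jensen's inequality,
$$\mathbb Ee^{\xi W/4}\le\mathbb Ee^{\xi W_U}\le\exp(2n^7Lj/\sqrt q)\le e^j.$$
Therefore $\Pr[W>n^{-5}b]\le e^jq^{-n^2j/8}$. There are at most $n(Nq)^j\le nq^{(k+2)j}$ initial choices. Sum over these and over $j\ge1$. □

Lemmas 2–4 give the following.

**Proposition 3.** *At least a fraction $1-q^{-2}$ of all models are regular.*

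## 5 From Outputs to Tables

In this section $f$ and $g$ are regular. We put
$$d=\mu(F\ne G),\qquad\epsilon=n^{-30},\qquad X=\{F=G\}\cap\bigcap_wV_w,$$
where $V_w$ refers to $f$. We first match the cells of the two models and then their wires. Finally we remove the additive error left by these steps.

### 5.1 Matching Cells

On almost all of $X$, each cell used by $f$ is determined by a single cell used by $g$. Otherwise a small piece of $g$ would predict too much of $f$.

**Lemma 5 (Matching Cells).** *For each component $v$ there are maps $\psi_{v,w}$, indexed by the components $w$, with the following property. For all $x\in X$ outside a set of measure $3\epsilon$, some $w$ satisfies $C_v(x)=\psi_{v,w}(D_w(x))$.*

*Proof.* We write $c$ for a cell of $v$, identified with the set of inputs that use it under $f$. We write $e$ for a cell of any component, identified with the set of inputs that use it under $g$. Put $\tau=n^{-65}$, and call $c$ and $e$ *tied* if $\mu(X\cap c\cap e)\ge\tau q^{-k}$.

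Let $\kappa=(q/L)^{1/\rho}\ge L^{999k}$. By (R1) for $g$, every nonempty set $K$ of components satisfies
$$\mu(Z_{\mathrm{pa}(K)}=a)\le L^kq^{-k}\kappa^{1-|K|}.\tag{3}$$

*Sampling.* Given a set $\mathcal K$ of components and a probability $p$, form a partial model $T$ from entries of $g$. Include each cell of each component in $\mathcal K$ independently with probability $p$. For the other components, include some fixed set of cells.

Call $c$ a *target* if there is a set $X_c\subseteq X\cap c$ of measure at least $\tau q^{-k}$ with two properties. First, outside $\mathcal K$, its members use only the fixed cells under $g$. Second,
$$\mu(Z_{\mathrm{pa}(K)}=a\mid X_c)\le(p/n^2)^{|K|}\quad\text{for all }a\text{ and all nonempty }K\subseteq\mathcal K.\tag{4}$$

We claim that, for any family of targets, some outcome $T$ has at most $2pN$ sampled cells and predicts at least nine tenths of the family.

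Let $W$ be the measure of the resolved part of $X_c$. Its mean is $p^{|\mathcal K|}\mu(X_c)$. Sum over the set $K$ of sampled components at which two inputs use the same cell. By (4),
$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\sum_{K\subseteq\mathcal K}p^{-|K|}(p/n^2)^{|K|}\le1+\frac2n.$$
So $W\ge\frac12\mathbb EW$ with probability at least $1-8/n$. By (R4) and Markov's inequality, the resolved part of all of $c$ has measure at most $2np^{|\mathcal K|}q^{-k}$ with probability at least $1-1/n$.

On the resolved part of $X_c$ we have $T=G=F$. So, when both events occur, $T$ is correct on at least a fraction $\tau/(4n)\ge Lq^{-1/10}$ of the resolved inputs in $c\cap V_v$, and $c$ is predicted. Markov's inequality, applied to the number of unpredicted targets and to the number of sampled cells, proves the claim.

*Almost every input has a tie.* Let $X'$ consist of those $x\in X$ whose cell $C_v(x)$ is tied to none of the cells that $x$ uses under $g$. Suppose $\mu(X')\ge\epsilon$. By (R4), at least $\epsilon q^k/4$ cells $c$ have $\mu(X'\cap c)\ge\epsilon q^{-k}/2$.

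Sample all components with $p=\epsilon/n^2$, and take $X_c=X'\cap c$ for these cells. If $|K|=1$, the absence of ties bounds the left side of (4) by $2\tau/\epsilon\le p/n^2$. If $|K|\ge2$, then (3) bounds it by $(2L^k/\epsilon)\kappa^{-|K|/2}\le(p/n^2)^{|K|}$.

These cells are therefore targets. Some $T$ with at most $2\epsilon q^k/n$ cells predicts at least $\epsilon q^k/5$ of them, contrary to (R6). Hence $\mu(X')<\epsilon$.

*Few cells have two ties.* Suppose that more than $\epsilon q^k/n$ cells $e$ of some component $w$ are each tied to two different cells of $v$. Each $c$ is tied to at most $2/\tau$ cells of $w$. So we can greedily choose $r\ge\epsilon\tau q^k/(4n)$ such cells $e$, with two partners each, so that all $2r$ partners are distinct.

Use these $r$ cells as the fixed cells of $w$. Sample all other components with $p=r/(10N)\ge n^{-98}$. For a partner $c$ of $e$, take $X_c=X\cap c\cap e$. Applying (3) to $K\cup\{w\}$ bounds the left side of (4) by $(L^k/\tau)\kappa^{-|K|}\le(p/n^2)^{|K|}$.

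Thus some $T$ with at most $1.2r$ cells predicts at least $1.8r$ cells of $v$. Since $r\ge q^{k-1/20}$, this contradicts (R6).

It follows that the inputs using some cell $e$ with two ties have measure at most $2\epsilon$. Let $\psi_{v,w}(e)$ be the cell tied to $e$ when there is exactly one, and arbitrary otherwise. □

### 5.2 Matching Wires

**Lemma 6 (Common Part).** *In a regular model, let $A,B,t$ be as in (R5). Suppose that $[q]$-valued functions $\phi(Y_A)$ and $\psi(Y_B)$ agree on an event $Q$ of measure $p$.*

1. *Some function $\chi(Y_t)$ agrees with $\phi$ with probability at least $p-\lambda$.*
2. *If $p\ge4\lambda$, then some $\chi(Y_t)$ agrees with $\phi$ on a subset of $Q$ of measure at least $p^2/8$.*

*If there is no common wire $t$, then $\chi$ is a constant.*

*Proof.* Put $a_s=\mathbb E_t\mathbf 1[\phi=s]$. Apply (R5) to $\mathbf 1[\phi=s]$ and $\mathbf 1[\psi=s]$, sum over $s$, and use Cauchy–Schwarz. This gives $p\le\mathbb E\max_sa_s+\lambda$, which proves part 1.

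The same calculation with $\mathbf 1[\phi=s,\ a_s<p/4]$ shows that the event $\{\phi=\psi,\ a_\phi<p/4\}$ has measure at most $p/4+\lambda\le p/2$. So on at least half of $Q$, the value of $\phi$ lies in a list of at most $4/p$ symbols determined by $Y_t$. One position in this list gives the required $\chi$. □

**Lemma 7 (Matching Wires).** *After a relabeling of $g$, every wire $u$ satisfies $\mu(Y_u\ne Z_u)\le4d+21n\epsilon$.*

*Proof.* For $v\ne w$, let $Q_{v,w}$ be the event that $C_v=\psi_{v,w}(D_w)$ and that $C_u=\psi_{u,u}(D_u)$ for every component $u$ before $v$. We show that $p=\mu(Q_{v,w})$ is at most $\epsilon/n$. Suppose otherwise.

If $w$ precedes $v$, then $(C_v,C_w)$ takes at most $q^k$ values on this event. Lemma 1 and (R1) give $p\le L^{k+1}/q$, a contradiction.

So $w$ follows $v$. Choose $u\in\mathrm{pa}(v)\setminus\mathrm{pa}(w)$. On $Q_{v,w}$, the value $Y_u$ is a function of $D_w$. If $u$ is a system input, then $(Z_u,D_w)$ takes at most $q^k$ values there, which gives the same contradiction.

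Hence $u$ is a component, and on $Q_{v,w}$ the value $Y_u$ is also a function of $D_u$. Apply Lemma 6 in the model $g$. If $\bar u\cap\bar w$ is empty, then $Y_u$ is constant on a set of measure $p^2/8$, contrary to (R1). Otherwise the common wire $t$ is a parent of $u$, and $Y_u$ is a function of $Z_t$ on a subevent of measure at least $p^2/8$.

If $t$ is a system input, then $Y_t=Z_t$. If $t$ is a component, then on this subevent $Y_t$ is both a function of $D_t$ and a function of $D_u$, so Lemma 6 applies again. Either way, $(Y_t,Y_u)$ is a function of $Z_t$ on a set of measure at least $p^4/512$. But $\mathrm{rk}\{t,u\}=2$, so (R1) bounds the measure of such a set by $L^2/q$. This is a contradiction.

Combine this bound with Lemma 5 and (R2), considering the first component at which $C_v\ne\psi_{v,v}(D_v)$. Outside a set of measure $\delta=d+5n\epsilon$, we get $C_v=\psi_{v,v}(D_v)$ for all $v$.

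Let $u$ be hidden, with a child $w$. Outside that set, $Y_u$ is both a function of $D_u$ and a function of $D_w$. Part 1 of Lemma 6 gives $\chi$ with $\mu(Y_u\ne\chi(Z_u))\le2\delta+\lambda$.

If the image of $\chi$ omits $r$ symbols, then $r(1-\lambda)/q\le2\delta+\lambda$ by (R4). Changing $r$ values turns $\chi$ into a permutation $\pi_u$ with error at most $4\delta+4\lambda$. Relabel $g$ by these permutations. Observed wires have error at most $d$, and system inputs have none. □

### 5.3 Removing the Last Errors

Lemma 7 leaves open a small alteration whose effects almost always cancel before they reach an output. We show that the only such alteration is, essentially, a relabeling.

**Lemma 8 (Small Alterations).** *Suppose $f$ and $g$ differ in $j\ge1$ cells, and $b=j/q^k\le n^{-25}$. After a relabeling of $g$, every wire $u$ satisfies $\mu(Y_u\ne Z_u)\le4d+n^{-3}b$.*

*Proof.* Let $\beta_v$ indicate that $f_v(C_v)\ne g_v(C_v)$. By (R4), $\sum_v\mathbb E\beta_v\le2b$. The first wire $v$ with $Y_v\ne Z_v$ has $\beta_v=1$. So on $E_w$ some earlier $v$ has $\beta_v=1$, and $\mu(E_w)\le2b$.

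Put $\eta=n^{-9}$. Call wire $t$ *heavy* at $x$ if $\mathbb E_t\beta_v(x)\ge\eta$ for some $v$ with $t\in\bar v$. This event $H_t$ depends only on $Y_t$, and $\mu(H_t)\le2b/\eta$.

*Exceptional inputs.* Call $x$ exceptional if one of the following holds.

1. $x\notin X$.
2. Two wires are heavy, or some wire $t$ is heavy and $\beta_v=1$ for a component $v$ with $t\notin\bar v$.
3. Some component $w$ has no heavy parent, but $C_w$ is loaded.
4. For some $w$, we have $x\in X\cap E_w$ and $C_w$ is not loaded.

The first event has measure at most $d+q^{-2k}$. The second is a union of intersections of two events with no common wire. By (R5), its measure is at most
$$2n^2(4b^2/\eta^2+2\lambda b/\eta)\le n^{-4}b.$$
The fourth has measure at most $n^{-4}b$ by (R7).

For the third, a loaded cell of $w$ has $\mathbb E(\beta_v\mid C_w)\ge2\eta$ for some earlier $v$. Fix $v$ and $w$. Let $\psi$ indicate that this inequality holds and that $w$ has no heavy parent. A common wire $t$ of $\bar v$ and $\bar w$, if one exists, is a parent of $w$. So $\mathbb E_t\beta_v<\eta$ wherever $\psi=1$. If there is no common wire, the same holds because $2b<\eta$. By (R5),
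$$2\eta\,\mathbb E\psi\le\mathbb E[\beta_v\psi]\le\eta\,\mathbb E\psi+\lambda\sqrt{2b\,\mathbb E\psi}.$$
Thus $\mathbb E\psi\le2\lambda^2b/\eta^2$. Summing over $v,w$, the exceptional inputs have total measure
$$\zeta\le d+4n^{-4}b.$$

*On other inputs, at most one wire differs.* Let $x$ be nonexceptional, and suppose $\Delta=\{u:Y_u(x)\ne Z_u(x)\}$ is nonempty. Each member of $\Delta$ is hidden, so it has a child. By items 3 and 4, every child of a member of $\Delta$ has a heavy parent. By item 2, there is exactly one heavy wire $t$.

Let $v$ be the first member of $\Delta$, and let $w$ be a child of $v$. Since $\beta_v=1$, we have $t\in\bar v$. Thus both $t$ and $v$ lie in $\bar v\cap\bar w$, and linearity gives $t=v$.

Suppose $u\in\Delta\setminus\{v\}$. Either $u$ has a parent in $\Delta$, or $\beta_u=1$. In both cases $v\in\bar u$. A child $w'$ of $u$ also has $v$ as a parent. Then $\bar u\cap\bar w'$ contains $u$ and $v$, contrary to linearity. Hence $\Delta=\{v\}$, and $v$ is the heavy wire.

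*The difference is a permutation.* Fix any hidden $v$ and a child $w$. Define $h=g_v(C_v)$ on $H_v$, and $h=Y_v$ elsewhere. This is a function of $C_v$. By the preceding step, $Z_v=h$ on every nonexceptional input.

Write $C_w=(Y_v,a)$. Let $\mathrm{agr}(s,s')$ be the fraction of positions in which the rows $f_w(s,\cdot)$ and $g_w(s',\cdot)$ agree. Define
$$\phi_s=\mathbf 1[H_v,\ h=s],\qquad\psi_s=\mathbf 1[H_v,\ g_w(s,a)=f_w(Y_v,a)].$$
These are functions of $C_v$ and $C_w$, respectively. On nonexceptional inputs in $H_v$ we have $\Delta\subseteq\{v\}$, so $\sum_s\phi_s\psi_s=1$.

We have $\sum_s\|\phi_s\|^2=\mu(H_v)$, and (R3) for $g$ gives $\sum_s\|\psi_s\|^2\le L\mu(H_v)$. By (R4), $\mathbb E(\psi_s\mid Y_v)\le\mathrm{agr}(Y_v,s)+3\lambda$. Applying (R5) and summing over $s$ yields
$$\mathbb E\big[\mathbf 1_{H_v}(1-\mathrm{agr}(Y_v,h))\big]\le\zeta+4\lambda\sqrt L\,\mu(H_v).$$
Outside $H_v$ we have $h=Y_v$ and $\mathrm{agr}(Y_v,Y_v)\ge1-2\eta$, by (R4) and the definition of heaviness. Markov's inequality therefore gives
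$$\mu\big(\mathrm{agr}(Y_v,Z_v)\le2/3\big)\le4\zeta+12\lambda\sqrt L\,\mu(H_v)\le4d+n^{-3}b.$$
By (R3) for both models, the pairs $(s,s')$ with $\mathrm{agr}(s,s')>2/3$ form a partial matching. Extend it to a permutation $\pi_v$ sending $s'$ to $s$. Do this for every hidden $v$, and relabel $g$. □

**Theorem 1 (Stability).** *Let the topology be linear and irreducible, with fan-in $k\ge2$ and $q\ge n^{\gamma k\rho}$. If $f$ and $g$ are regular, then some relabeling of $g$ differs from $f$ in at most*
$$9(k+1)\,N\,\mu(F\ne G)$$
*cells.*

*Proof.* If the two tables of $v$ differ at $C_v(x)$, then some wire of $\bar v$ differs at $x$. By (R4), it follows that if every wire differs with probability at most $\delta$, then at most $2(k+1)N\delta$ cells differ.

Replace $g$ by a relabeling that minimizes the number $j$ of differing cells, and assume $j\ge1$. Lemma 7 gives
$$j\le2(k+1)N(4d+21n\epsilon).$$
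This proves the theorem if $d\ge n^2\epsilon$. Otherwise it gives $b=j/q^k\le10n^4\epsilon\le n^{-25}$. Lemma 8 and minimality then give
$$j\le2(k+1)N(4d+n^{-3}b)\le8(k+1)Nd+2j/n.$$
Rearranging proves the theorem. □

## 6 Statistical Analysis

Theorem 1 compares regular models, but safety requires excluding irregular ones too. We do not need to understand them, because there are too few of them to imitate many regular models.

Let $\Gamma$ be the group of relabelings, and put $M=q^N/|\Gamma|$.

**Lemma 9 (Few Irregular Classes).** *Every equivalence class of regular models has $|\Gamma|$ members. There are at most $2q^{-2}M$ other classes.*

*Proof.* If $\pi f=f$, then $\pi_u(Y_u)=Y_u$ on every input. In a regular model every symbol occurs on every wire, so $\pi$ is the identity. This proves the first statement. By Proposition 3, there are at least $(1-q^{-2})M$ regular classes.

For a nonidentity $\pi$, let $s\ge2$ be the largest number of symbols moved by one $\pi_u$. Let $w$ be a child of that $u$. Then $\pi$ moves at least $sq$ cells of $w$, so it has at most $q^k-sq/2$ cycles on these cells. In a model fixed by $\pi$, one entry determines all entries on its cycle. So $\pi$ fixes at most a fraction $q^{-sq/2}$ of all models.

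At most $q^{sn}$ relabelings have a given $s$. By Burnside's lemma, the number of classes is at most
$$M\Big(1+\sum_{s\ge2}q^{sn-sq/2}\Big)\le(1+q^{-2})M.$$
Subtracting the regular classes proves the second statement. □

**Theorem 2 (Safe and Complete Diagnosis).** *There is an absolute constant $\gamma$ such that the following holds. Let the topology be linear and irreducible, with fan-in $k\ge2$ and $q\ge n^{\gamma k\rho}$. Fix $\alpha>0$ and an input distribution $\nu$ with $\nu(x)\ge\alpha\mu(x)$ for all $x$. Choose $f$ uniformly at random, and draw*
$$m\ge\frac{50k^2}{\alpha}\,N\ln q$$
*normal observations with independent inputs from $\nu$. With probability at least $1-1/q$, every model that fits these observations is equivalent to $f$.*

*On that event, the safe diagnoser returns exactly the diagnoses and conflicts of $f$, for every observation.*

*Proof.* Fix a regular $f$. From each other regular class, choose a member $g$ closest to $f$. Suppose it differs from $f$ in $j\ge1$ cells. By Theorem 1, it fits the observations with probability at most
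$$\exp\Big(-\frac{\alpha mj}{9(k+1)N}\Big)\le q^{-(k+5)j}.$$
At most $(Nq)^j\le q^{(k+2)j}$ models differ from $f$ in $j$ cells. So another regular class fits with probability at most $2q^{-3}$.

Now fix the sampled inputs, which are independent of $f$. Call a regular class *isolated* if no other regular class gives the same outputs on them. An irregular class can give the same outputs as at most one isolated class. By Lemma 9, the isolated classes imitated in this way contain at most a fraction $2q^{-2}$ of all models.

The conclusion fails only if the class of $f$ is irregular, is not isolated, or is imitated. The total probability is at most $q^{-2}+2q^{-3}+2q^{-2}\le1/q$. The last statement follows from Proposition 1. □

**Proposition 4 (Lower Bound).** *Under the same assumptions on the topology and $q$, let $f$ be uniformly random and let $m\le N/(2|O|)$. Any method that sees $m$ normal observations returns the diagnoses of $f$ for every observation with probability at most $2q^{-2}$.*

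*Proof.* The empty set is a diagnosis exactly for normal observations, so success determines $F$. By Theorem 1, distinct regular classes have distinct functions $F$.

Fix the sampled inputs and the method's randomness. The method has at most $q^{m|O|}$ possible answers, and each succeeds on at most one regular class. Since $|\Gamma|\le q^{N/q}$, the probability of success is at most $q^{-2}+q^{N/2+N/q-N}\le2q^{-2}$. □

Even with full probing, $q^k$ observations are needed to see every cell of one table. So in the setting of Theorem 2 with uniform inputs, probing every wire saves at most a factor $O(k^2n\log q)$.

## 7 Related Work

Stern and Juba [3] introduced the problem and the safety requirement, and left complete multiple-fault diagnosis open. Their learned model is sound for all tables and alphabets. The version-space rule used here is equally sound. Theorem 2 adds completeness, for unobserved components and unseen inputs, on almost all systems in our class.

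Learning that may abstain but may not err goes back to Rivest and Sloan [6]. Their teacher supplies a lesson for each gate, which corresponds to full probing. Kivinen [4] showed how restrictive this requirement is in the worst case. Occam's razor [7] gives approximate prediction of the outputs from $O(N\log q)$ examples, but it gives neither safety nor the internal tables. Angluin et al. [8] learn circuits by injecting values into internal wires, whereas our observations are passive.

Average-case assumptions have made passive learning possible for automata [9; 10]. They also permit exact recovery of certain random quantum circuits [11]. A division into near and far candidates, combined with a stability theorem, is used in [12] to reconstruct a group table from random entries of that table.

For continuous networks, Vizuete and Hendrickx relate identifiability to vertex-disjoint paths. They treat additive networks in which every node is excited or measured [13], and non-additive networks in which every node is measured [14]. Fefferman [15] and Kohn et al. [16] study identifiability of hidden units in neural networks. These results rely on analytic structure that arbitrary tables lack.

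Several of our tools come from other areas. The link between minimum cuts and the spread of composed random functions is due to Riis and Gadouleau [17]; (R1) is a quantitative form of it. Lemma 5 adapts cell sampling from data-structure lower bounds [18; 19], together with compression of random functions [20]. We use these to identify a representation, where they are usually used to bound its size. Condition (4) is the spread condition of [21]. Lemma 4 uses standard decoupling, and Lemma 8 is in the spirit of the distance analysis of expander codes [22].

## 8 Conclusion and Discussion

On linear, irreducible topologies over a large alphabet, almost every system can be diagnosed from normal observations as fully as from its true model. The number of observations is quasi-linear in the size of that model, and no internal probes are needed. Several restrictions remain.

**Small Alphabets.** The constant $\gamma$ is large, and the theorems say nothing about Boolean circuits. The required alphabet is polynomial in $n$ when $k$ and $\rho$ are bounded. Density is used only in Lemma 5, and we do not know whether it can be removed.

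**Computation.** On the event of Theorem 2, any procedure that finds one fitting model has found a correct one. We give no efficient procedure for finding such a model or for certifying that it is unique.

**Shared Inputs and Mixed Fan-in.** Irreducibility is necessary by Proposition 2. We do not claim that linearity or a common fan-in is necessary. Components with identical parents would require matching several cells at once.

**Structured Components.** Engineered tables are not uniformly random, and real inputs may avoid large parts of the input space. The safe diagnoser remains correct in those cases, but it may be incomplete. It is open which structured component libraries allow a result like Theorem 2.
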